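# Estimating projection based scatter depth in high dimension: minimax bounds and associated dimension thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the projection based scatter depth of a given matrix, with the median absolute deviation as its scale, can be estimated from $n$ observations in dimension $d\le n$. The distribution functions of the projections are assumed to have Hölder smoothness $\alpha>2$, jointly in the direction and the argument. We also assume density and moment bounds and quadratic separation of the most outlying direction, with constants free of $d$. Over such classes the minimax risk is shown to be of order
$$n^{-1/2}+(d/n)^{\alpha(\alpha-1)/(2\alpha-1)},$$
up to a factor $(\log n)^{\alpha/2}$ in the second term.

The sample depth loses its $\sqrt n$ consistency once $d/n^{1/4}\to\infty$, even at a normal distribution. We construct an estimator that retains the classical normal limit for $d=o(n^\gamma)$, where $\gamma=1-\frac1{2\alpha}-\frac1{2\alpha-2}$. If $d\ge n^\gamma(\log n)^{3/2}$, no estimator is $\sqrt n$ consistent uniformly over the class.

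AMS 2020 Subject Classification: Primary 62G05 Secondary 62C20, 62G35, 62H12.

Key words and phrases: Scatter depth function; median absolute deviation; minimax lower bound; growing dimension; bias reduction; limiting distribution.

## 1 Introduction

A *scatter* depth measures how well a positive definite matrix describes the spread of a distribution. The projection based version compares, in every direction, the scale predicted by the matrix with a robust scale of the projected distribution, and records the worst discrepancy. It goes back to Maronna, Stahel and Yohai [10] and Zuo [17]. Zhou and Dang [16] developed its theory and proposed it as a criterion for comparing scatter matrices. In fixed dimension they obtained the $\sqrt n$ consistency, the limiting distribution and the influence function of the sample depth ([16], Theorems 2.4, 2.5 and 2.7). The limit is normal when the most outlying direction is unique.

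In this paper we ask how large the dimension may be for these conclusions to hold, if the sample depth may be replaced by any other estimator. Put
$$\beta=\frac{\alpha(\alpha-1)}{2\alpha-1},\qquad \gamma=1-\frac1{2\beta},$$
where $\alpha>2$ is the smoothness of the projected distribution functions. Under conditions (B1)–(B4) below, the minimax risk is $n^{-1/2}+(d/n)^\beta$ and the critical dimension is $n^\gamma$, both up to logarithmic factors.

| $\alpha$ | $\downarrow 2$ | $3$ | $4$ | $\uparrow\infty$ |
|---|---|---|---|---|
| $\beta$ | $2/3$ | $6/5$ | $12/7$ | $\infty$ |
| $\gamma$ | $1/4$ | $7/12$ | $17/24$ | $1$ |

The exponent comes from two scales. A perturbation of width $h=(d/n)^{1/(2\alpha-1)}$ moves the most outlying direction by $r=h^{\alpha-1}$. The data can detect this perturbation but cannot locate the new direction. A second perturbation, of width about $r$ and height about $r^\alpha=(d/n)^\beta$, can then be hidden at that direction.

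We know of no earlier minimax theory for the value of this depth. Chen, Gao and Ren [1] obtained minimax rates for the deepest matrix under the related halfspace scatter depth; see also Paindaveine and Van Bever [13]. The rate $r$ for a direction is familiar from smoothed maximum score estimation (Horowitz [3]; Feng, Ning and Zhao [2]). Its unsmoothed counterpart is the cube root rate of Kim and Pollard [7], studied in growing dimension by Mukherjee, Banerjee and Ritov [11]. Evaluating the criterion at such an estimated direction gives the error bound $r^2\ge d/n$, which cannot take us past $d=\sqrt n$.

The closest result in form is that of Koltchinskii and Zhilova [8], who obtained the rate $n^{-1/2}+(d/n)^{\alpha/2}$ for a *known* $\alpha$-smooth function of the parameters of a normal model. Here the smooth function is itself unknown, and the exponent is strictly smaller.

Several of our tools are borrowed. Unbiased estimation of Taylor terms around a preliminary estimator goes back to Ibragimov, Nemirovskii and Khas'minskii [4]. Keeping only some combinations of resolution levels in a multilinear term is an idea of Kerkyacharian and Picard [6] and Robins et al. [14]. The second moment method for mixtures is classical [5], and Niles-Weed and Rigollet [12] used hidden directions in lower bounds for another maximum over projections.

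Section 2 gives the conditions and the lower bounds. Section 3 constructs the estimator and derives its large sample behavior. Section 4 contains concluding remarks.

## 2 Scatter depth in growing dimension and associated lower bounds

### 2.1 Definition

Let $X\sim F$ in $\mathbb R^d$, $d\ge2$. For a unit vector $u$, let $m(u)$ and $\sigma(u)$ be the median and the median absolute deviation (MAD) of $u^TX$. Following [16], define
$$O(\Sigma,F)=\sup_{\|u\|=1}g\Big(\frac{\sigma(u)}{\sqrt{u^T\Sigma u}}\Big),\qquad D(\Sigma,F)=\frac1{1+O(\Sigma,F)}.$$
We assume throughout:

(A) $g$ is nonnegative and continuously differentiable on $(0,\infty)$, with $g'<0$ on $(0,x_0)$ and $g'>0$ on $(x_0,\infty)$. We set $g(0)=g(0+)$.

The functions $(e^x/x)^k-e^k$ used in [16] satisfy (A). The matrix $\Sigma$ is given. Replacing $X$ by $\Sigma^{-1/2}X$, we take $\Sigma=I$ and write $D(F)$. The sample depth is $D(F_n)$, where $F_n$ is the empirical distribution of independent observations $X_1,\dots,X_n$ from $F$.

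Fix $\alpha>2$ and let $K$ be the largest integer strictly below $\alpha$. Write $G_F(v,t)=P(v^TX\le t)$. We denote $k$th derivatives by $\nabla^k$, and the norm of a multilinear form is its supremum over unit vectors. Let $\mathcal F_d(\alpha,L)$ be the class of $F$ satisfying the following conditions.

(B1) On $\{1/2<\|v\|<2\}\times\mathbb R$ we have $\|\nabla^kG_F\|\le L$ for $1\le k\le K$, and $\nabla^KG_F$ is Hölder with exponent $\alpha-K$ and constant $L$.

(B2) For each unit $u$, $|m(u)|\le L$ and $1/L\le\sigma(u)\le L$. The density of $u^TX$ is at least $1/L$ within distance $1/L$ of $m(u)$ and of $m(u)\pm\sigma(u)$.

(B3) $E[(v^TX)^{2K}1\{|u^TX-t|\le\ell\}]\le L\min(\ell,1)$ for all unit $u,v$, all $t$ and all $\ell>0$.

(B4) For some unit $u_*$ and all unit $u$, $\;g(\sigma(u_*))-g(\sigma(u))\ge\{1-(u^Tu_*)^2\}/L$.

**Remark 2.1** *(i) Condition (B4) is a quantitative form of the separation condition (13) of [16].*
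*(ii) Normal distributions with bounded mean and with covariance eigenvalues in a fixed compact subset of $(0,\infty)$ satisfy (B1)–(B3) for every $\alpha$, with $L$ free of $d$.*

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$ and $g$, and in Section 3 also on $L$.

### 2.2 Perturbations of a normal distribution

Let $Z$ have the standard normal law $N$ on $\mathbb R^d$, with density $\varphi_d$. Put
$$q=\Phi^{-1}(3/4),\qquad \kappa=4x_0/q,\qquad A=\kappa\,\mathrm{diag}(1,\tfrac12,\dots,\tfrac12).$$
Let $F_0$ be the law of $AZ$. Its projected MAD is $\sigma_0(u)=2x_0(1+3u_1^2)^{1/2}$, which is largest at $\pm e_1$. On a neighborhood of the range $[2x_0,4x_0]$ we have $g'\ge c$.

**Lemma 2.1** *Let $e$ be a unit vector, and let $B$ be a bounded, smooth, odd function on $\mathbb R^d$. Suppose that $f=\partial_eB-(e^Tz)B$ satisfies $|f|\le1/2$. Then $(1+f)\varphi_d$ is the density of a symmetric law $Q[e,B]$, and for unit $u$,*
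$$Q[e,B]\{z:u^Tz\le t\}=\Phi(t)+(u^Te)\,\varphi_1(t)\,EB\big(Z+(t-u^TZ)u\big).\tag{1}$$
*Suppose also that $B$ has width $\ell\le1$, meaning that $\|\nabla^kB\|\le C\ell^{\alpha-k}$ for $0\le k\le K+1$. Then the image $F$ of $Q[e,B]$ under $A$ satisfies*
$$\|\nabla^k(G_F-G_{F_0})\|\le C\ell^{\alpha-k},\qquad 0\le k\le K+1,\quad \tfrac14<\|v\|<4.\tag{2}$$

PROOF OF LEMMA 2.1. The function $f$ is even and $f\varphi_d=\partial_e(B\varphi_d)$. So the density integrates to one, and the divergence theorem on a halfspace gives (1).

The difference $G_F(v,t)-G_{F_0}(v,t)$ is the last term of (1) evaluated at $(Av/\|Av\|,\,t/\|Av\|)$. Differentiate it $k$ times in unit directions. Each resulting term contains a derivative of $B$ of order at most $k$. This is multiplied by a polynomial in $t$, the normal density, and at most $k$ linear forms in $Z$ of bounded variance. The moments of these forms do not depend on $d$, and (2) follows. □

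**Lemma 2.2** *There are constants $h_0,L_0$ with the following property. Let $F$ be the image under $A$ of the average of two laws $Q[e,B]$ whose widths are at most $h_0$, where $B=0$ is allowed. Then $F\in\mathcal F_d(\alpha,L_0)$, and $\pm u_*$ are the only maximizers of $\sigma$. For the sign with $u_*^Te_1>0$, the distance $\|u_*-e_1\|$ lies between two constant multiples of the norm of the spherical gradient of $\sigma$ at $e_1$.*

PROOF OF LEMMA 2.2. Condition (B1) follows from (2) and the inequality $\min(\ell^{\alpha-K},\ell^{\alpha-K-1}\delta)\le\delta^{\alpha-K}$.

By symmetry, $m(u)=0$ and $\sigma(u)$ solves $G_F(u,\sigma)=3/4$. Implicit differentiation and (2) show that $\sigma-\sigma_0$ and its first two derivatives on the sphere are at most $Ch_0^{\alpha-2}$. The density of $F$ is between $1/2$ and $3/2$ times that of $F_0$, so (B2) and (B3) hold.

On a fixed cap around $e_1$, the spherical Hessian of $\sigma_0$ has eigenvalues in $[-C,-c]$. Outside the interiors of this cap and its antipode, $\sigma_0\le\sigma_0(e_1)-c$. For small $h_0$ both statements hold for $\sigma$, with new constants. They give the unique maximizer, condition (B4), and the comparison of distance with gradient. □

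In the rest of this section, $\pi$ is the uniform distribution on the unit vectors orthogonal to $e_1$. If $w,w'$ are independent with law $\pi$, the even moments of $w^Tw'$ are at most those of $N(0,1/(d-1))$. Also, for fixed $w$,
$$\pi\{w':|w^Tw'|>1/2\}\le2e^{-(d-1)/8}.\tag{3}$$

### 2.3 The sample depth

The distribution $F_0$ belongs to the class for every $\alpha$. The sample depth gains nothing from this smoothness.

**Theorem 2.1** *For $n$ large and $Cn^{1/4}\le d\le n$,*
$$P_{F_0}\big\{D(F_n)\le D(F_0)-c(d/n)^{2/3}\big\}\ge1/2.$$

PROOF OF THEOREM 2.1. Let $\varepsilon=\min(d/n,\varepsilon_0)$, $\ell=\eta\varepsilon^{1/3}$ and $\delta=\eta\varepsilon^{2/3}$, where $\varepsilon_0$ and $\eta$ are small constants. Take a smooth function $b\ge0$, not identically zero, supported in $[-1/2,1/2]$. For a unit $w\perp e_1$ let $Q_w=Q[e_1,B_w]$, where
$$B_w(z)=-\delta\,\mathrm{sign}(z_1)\,b\Big(\frac{|z_1|-q}{\ell}\Big)\{\cos(w^Tz)-e^{-1/2}\}.$$
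The associated functions satisfy $|f_w|\le C\delta/\ell\le1/2$ and
$$0\le Ef_w(Z)f_{w'}(Z)\le C\frac{\delta^2}{\ell}\{\cosh(w^Tw')-1\}\le C\eta\varepsilon(w^Tw')^2.$$
Hence the $\chi^2$ divergence of $\int Q_w^n\,d\pi$ from $N^n$ is at most $E\exp\{C\eta d(w^Tw')^2\}-1$. This is at most $1/4$ for small $\eta$, so the total variation distance is at most $1/4$.

Take $u=(1-\ell^2)^{1/2}e_1+\ell w$ and $t=q$ in (1). As $\ell\to0$, the expectation in (1) divided by $\delta$ tends to
$$-E\big[b(-Z_1)(\cos Z_1-e^{-1/2})\big]<0.$$
Thus the MAD of $u^Tz$ under $Q_w$ is at least $q+c\delta$. After mapping by $A$, the MAD in the direction $A^{-1}u/\|A^{-1}u\|$ is at least
$$\kappa(q+c\delta)(1+3\ell^2)^{-1/2}\ge4x_0+c_1\delta,$$
because $\ell^2=\eta\delta$ and $\eta$ is small.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the sample MAD in this one direction has error at most $Cn^{-1/2}$ with probability at least $3/4$. If $d/n^{1/4}$ exceeds a large constant, this error is below $c_1\delta/2$. So under every alternative, the supremum of the sample MAD over directions is at least $4x_0+c_1\delta/2$ with probability at least $3/4$. The same event has probability at least $1/2$ under $F_0$, and (A) gives the result. □

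### 2.4 A lower bound for all estimators

**Theorem 2.2** *Let $\alpha>2$ and $L\ge L_0$. For $n$ large, $2\le d\le n$ and every estimator $\widehat D$,*
$$\sup_{F\in\mathcal F_d(\alpha,L)}P_F\Big\{|\widehat D-D(F)|\ge c\Big(\frac1{\sqrt n}+\frac{(d/n)^\beta}{(\log n)^{\alpha/2}}\Big)\Big\}\ge\frac14 .$$

PROOF OF THEOREM 2.2. We use Le Cam's argument. Suppose two mixtures of sampling laws are within total variation distance $1/2$, and their depth values are separated by $2\delta$. Then any estimator errs by $\delta$ with probability at least $1/4$ at some distribution involved. It suffices to treat the two terms separately.

For the first term, multiply the first coordinate of $F_0$ by $1+c/\sqrt n$. The new law is in the class, after enlarging $L_0$ if necessary. The depth changes by at least $c'/\sqrt n$, and the Kullback–Leibler divergence between the samples is at most a small constant. Since $\beta>2/3$, this settles the case $d\le n^{1/4}$.

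Now let $d>n^{1/4}$, and put $\varepsilon=\min(d/n,\varepsilon_0)$, $h=\varepsilon^{1/(2\alpha-1)}$ and $r=h^{\alpha-1}$.

*Step 1: moving the most outlying direction.* Take a smooth $b$ supported in $[-1,1]$, with $b(0)=0$ and $b'(0)=1$. For a unit $w\perp e_1$ let $Q_w=Q[e_1,B_w]$, where
$$B_w(z)=\eta h^\alpha\,b\Big(\frac{|z_1|-q}{h}\Big)\sin(w^Tz).$$
This function is odd and has width $h$. Also $\chi^2(Q_w,N)\le C\eta^2h^{2\alpha-1}$, so we can fix $\eta\in(0,1)$ such that
$$n\chi^2(Q_w,N)\le d/512.\tag{4}$$
Let $F_w^0$ be the image of $(Q_w+N)/2$ under $A$. For small $\varepsilon_0$, Lemma 2.2 applies to it.

The function $B_w$ vanishes on $\{z_1=q\}$, and $\partial_1B_w=\eta r\sin(w^Tz)$ there. So the last term of (1) vanishes at $(e_1,q)$, and its derivative there in a direction $y\perp e_1$ is
$$-\varphi_1(q)\,\eta r\,E[(y^TZ)\sin(w^TZ)]=-\varphi_1(q)\,\eta r\,e^{-1/2}\,y^Tw.$$
The spherical gradient of $\sigma$ at $e_1$ therefore has norm of order $r$. By Lemma 2.2, the maximizer $u_w$ is at distance of order $r$ from $e_1$.

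Every orthogonal map fixing $e_1$ and $w$ preserves $F_w^0$. By uniqueness, $u_w$ lies in the plane of $e_1$ and $w$. Thus
$$e_w:=\frac{Au_w}{\|Au_w\|}=e_1\cos\theta+w\sin\theta,\qquad cr\le|\theta|\le Cr.$$
Let $t_*\in[q/2,2q]$ be the $3/4$ quantile of $e_w^Tz$ under $(Q_w+N)/2$. By rotational symmetry, $\theta$, $t_*$ and $D_0:=D(F_w^0)$ do not depend on $w$.

*Step 2: a narrow perturbation at that direction.* Let $\phi$ be a smooth probability density on $\mathbb R$ supported in $[1,2]$, and put $a(y)=-\int\phi(\omega)\cos(\omega y)\,d\omega$. This is an even Schwartz function with $a(0)=-1$. Define
$$\ell=\frac{|\sin\theta|}{\sqrt{8\log n}},\qquad \tilde B(y)=\ell^\alpha\Big\{a\Big(\frac{y-t_*}\ell\Big)-a\Big(\frac{y+t_*}\ell\Big)\Big\}.$$
The function $\tilde B(e_w^Tz)$ is odd and has width $\ell$. Let $R_w=Q[e_w,\tilde B(e_w^T\cdot)]$, and let $F^1_w$ be the image of $(Q_w+R_w)/2$ under $A$. It belongs to the class by Lemma 2.2.

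By (1), replacing $N$ by $R_w$ in the mixture changes the probability of $\{e_w^Tz\le t_*\}$ by $\varphi_1(t_*)\tilde B(t_*)/2\le-c\ell^\alpha$. The projected densities are bounded, so $\sigma(u_w)$ increases by at least $c\ell^\alpha$. Hence
$$D(F_w^1)\le D_0-c\ell^\alpha\le D_0-c(d/n)^\beta(\log n)^{-\alpha/2}.\tag{5}$$

The density of $R_w$ relative to $N$ is $1+\tilde f(e_w^Tz)$, where $\tilde f(y)=\tilde B'(y)-y\tilde B(y)$. Put $\chi(w,w')=E\tilde f(e_w^TZ)\tilde f(e_{w'}^TZ)$. For all $w,w'$ and large $n$,
$$n|\chi(w,w')|\le Cn\ell^{2\alpha-1}\le Cd(\ell/h)^{2\alpha-1}\le d/32.\tag{6}$$
Moreover $\tilde f(y)=\int e^{i\omega y}\mu(d\omega)$ for a complex measure $\mu$ supported in $\{|\omega|\ge1/\ell\}$, of total variation at most $C\ell^{\alpha-1}\le1$. Therefore
$$|\chi(w,w')|=\Big|\iint e^{-\|\omega e_w+\omega'e_{w'}\|^2/2}\mu(d\omega)\mu(d\omega')\Big|\le\exp\Big\{-\frac{1-(e_w^Te_{w'})^2}{2\ell^2}\Big\}.$$
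If $|w^Tw'|\le1/2$, then $0\le e_w^Te_{w'}\le1-\frac12\sin^2\theta$. Consequently
$$|\chi(w,w')|\le n^{-2}\qquad\text{when }|w^Tw'|\le1/2.\tag{7}$$

*Step 3: the narrow perturbation cannot be detected.* A sample from an average of two laws can be generated from independent samples of size $n$ from each. It therefore suffices to bound the total variation distance $\Delta$ between
$$\int Q_w^n\otimes N^n\,d\pi\qquad\text{and}\qquad\int Q_w^n\otimes R_w^n\,d\pi.$$
Both may be far from $N^{2n}$, so we apply the second moment method conditionally on the first sample.

Let $U_w=dQ_w^n/dN^n$ be evaluated at the first sample, and $V_w=dR_w^n/dN^n$ at the second. Put $\bar U=\int U_w\,d\pi$. With $E_0$ denoting expectation under $N^{2n}$,
$$2\Delta=E_0\Big|\int U_w(V_w-1)\,d\pi\Big|.$$

Draw $w$ from $\pi$ and the first sample from $Q_w^n$. The mean of $\log(U_w/\bar U)$ is their mutual information, which is at most $d/512$ by (4). The mean of its negative part is at most $E(\bar U/U_w)=1$. Put $U_w'=U_w1\{U_w\le e^{d/32}\bar U\}$. Markov's inequality gives, for large $n$,
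$$E_0\int(U_w-U_w')\,d\pi\le\frac{d/512+1}{d/32}\le\frac18.$$
Since $E_0|V_w-1|\le2$, this part contributes at most $1/4$ to $2\Delta$.

Given the first sample, the second moment of $\int U'_w(V_w-1)\,d\pi$ equals
$$\iint U_w'U'_{w'}\{(1+\chi(w,w'))^n-1\}\,d\pi\,d\pi.$$
Split the integral according to whether $|w^Tw'|\le1/2$. By (3), (6) and (7), it is at most
$$\bar U^2\big\{e^{1/n}-1+2e^{d/16-(d-1)/8}\big\}=o(1)\,\bar U^2.$$
Take square roots and use $E_0\bar U=1$. This yields $\Delta\le1/8+o(1)$, which together with (5) proves the theorem. □

## 3 A multiscale estimator of the depth

We now show that the exponent $\beta$ is attained. Throughout this section $F\in\mathcal F_d(\alpha,L)$, and
$$\bar d=\max(d,n^{1/5}),\qquad \varepsilon=\bar d/n,\qquad h=\varepsilon^{1/(2\alpha-1)},\qquad r=h^{\alpha-1}.$$
We assume that $\varepsilon$ is below a small constant; otherwise the risk bound to be proved is trivial. The sample is divided into $J$ blocks of size $\lfloor n/J\rfloor$, where $J$ depends only on $\alpha$.

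### 3.1 The depth as a critical value

We estimate $\psi=\sigma(u_*)$, since $D(F)=1/(1+g(\psi))$. For $x=(v,m,s)\in\mathbb R^{d+2}$ and $z=(x,\lambda)\in\mathbb R^{d+5}$, put
$$\Psi(x)=\Big(\|v\|^2-1,\ \ G_F(v,m)-\tfrac12,\ \ G_F(v,m+s)-G_F(v,m-s)-\tfrac12\Big)^T,$$
$$\Lambda(z)=s+\lambda^T\Psi(x).$$
Unlike the MAD, $\Lambda$ is an expectation. Indeed $\Lambda(z)=E\Lambda(z;X)$, where $\Lambda(z;X)$ is obtained by replacing each $G_F(v,t)$ by $1\{v^TX\le t\}$.

**Lemma 3.1** *Let $x_*=(u_*,m(u_*),\psi)$. There is $\lambda_*$ with $\|\lambda_*\|\le C$ such that $z_*=(x_*,\lambda_*)$ satisfies $\Lambda(z_*)=\psi$ and $\nabla\Lambda(z_*)=0$. The matrix $H=\nabla^2\Lambda(z_*)$ satisfies $\|H^{-1}\|\le C$.*

PROOF OF LEMMA 3.1. Let $p_0$ and $p_\pm$ be the density of $u_*^TX$ at $m(u_*)$ and $m(u_*)\pm\psi$. Let $B$ be the Jacobian of $\Psi$ at $x_*$. On the directions $(u_*,0,0)$, $(0,1,0)$ and $(0,0,1)$, it is a bounded triangular $3\times3$ matrix with diagonal $2,\ p_0,\ p_++p_-$. By (B2), $B$ has a right inverse of norm at most $C$. By the implicit function theorem, $m(\cdot)$ and $\sigma(\cdot)$ are twice continuously differentiable with bounded gradients. Their graph is the set $\{\Psi=0\}$ near $x_*$.

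By (A) and (B4), $\psi$ is the maximum or the minimum of $\sigma$, and
$$|\sigma(u)-\psi|\ge c\{1-(u^Tu_*)^2\}.$$
So a Lagrange multiplier $\lambda_*$ exists. It is determined by the triangular matrix and is bounded.

The Hessian has the form $H=\begin{pmatrix}H_1&B^T\\B&0\end{pmatrix}$. Each $\xi\in\ker B$ is the velocity at $x_*$ of a curve in the graph lying over a great circle $u(t)$, with $\|u'(0)\|\ge c\|\xi\|$. Along this curve $\Lambda(\cdot,\lambda_*)$ equals $\sigma(u(t))$. Hence
$$|\xi^TH_1\xi|=|(\sigma\circ u)''(0)|\ge c\|\xi\|^2.$$

Suppose $H(\xi,\mu)=(a,b)$. Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\ker B$ and $\|\xi_1\|\le C\|b\|$. Then $c\|\xi_0\|^2\le|\xi_0^T(a-H_1\xi_1)|$, so $\|\xi\|\le C\|(a,b)\|$. Finally $\|\mu\|\le C\|B^T\mu\|=C\|a-H_1\xi\|\le C\|(a,b)\|$. □

Solving for the multipliers shows that, almost surely, $\Lambda(z_*;X)-\psi$ equals
$$I_F(X)=\frac{\mathrm{sign}(|Y|-\psi)-p_0^{-1}(p_+-p_-)\,\mathrm{sign}(Y)}{2(p_++p_-)},\qquad Y=u_*^TX-m(u_*).\tag{8}$$
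This is the influence function of the MAD in the direction $u_*$. It is unchanged when $u_*$ is replaced by $-u_*$.

To estimate derivatives of $\Lambda$ we smooth the indicators. Let $W(y)=\int_{-\infty}^yW'$, where $W'$ is smooth, is supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,K$. Define $\Lambda_\ell(z;X)$ by replacing $1\{v^TX\le t\}$ with $W((t-v^TX)/\ell)$, and let $\Lambda_\ell(z)$ be its mean. For $\|z-z_*\|\le1/4$, $\ell\le1$, $1\le k\le K$ and unit vectors $y_i$,
$$\|\nabla^k\Lambda_\ell(z)-\nabla^k\Lambda(z)\|\le C\ell^{\alpha-k},\qquad E\big(\nabla^k\Lambda_\ell(z;X)[y_1,\dots,y_k]\big)^2\le C\ell^{1-2k}.\tag{9}$$
The first bound follows from Taylor's formula and (B1), because smoothing convolves $G_F$ in $t$. For the second, consider a term with $i\ge1$ derivatives on $W$. It is at most $C\ell^{-i}1\{|v^TX-t|\le\ell\}$ times $i$ factors $1+|y^TX|$ with $\|y\|\le1$. By Hölder's inequality, (B1) and (B3), its second moment is at most $C\ell^{1-2i}$. The remaining terms are bounded. Condition (B3) also justifies differentiation under the expectation.

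### 3.2 A preliminary estimator

**Lemma 3.2** *From a bounded number of blocks one can construct a point $z_0$ and a symmetric matrix $\widehat H$ with $\|\widehat H^{-1}\|\le C$ such that the following hold with probability at least $1-Ce^{-\bar d}$, for one choice of the sign of $u_*$.*

*(1) $\|z_0-z_*\|\le Cr$.*

*(2) Put $T_k=\nabla^k\Lambda(z_0)$ and $P(y)=\sum_{k=0}^KT_k[y,\dots,y]/k!$. Let $y_0=0$ and $y_{i+1}=y_i-\widehat H^{-1}\nabla P(y_i)$. Then $|P(y_{i_0})-\psi|\le Cr^\alpha$ for an integer $i_0$ depending only on $\alpha$.*

PROOF OF LEMMA 3.2. Halfspaces have VC dimension $d+1$. By the standard VC maximal inequality [15] and the bounded differences inequality, the empirical halfspace probabilities of one block are uniformly within $C\sqrt\varepsilon$ of $G_F$, with probability at least $1-e^{-\bar d}$. Choose $\widehat F\in\mathcal F_d(\alpha,L)$ minimizing the uniform distance to these empirical probabilities, up to $\sqrt\varepsilon$. A countable dense subclass makes the choice measurable. Then $\sup|G_{\widehat F}-G_F|\le C\sqrt\varepsilon$.

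By (B2), the projected medians and MADs of $\widehat F$ and $F$ differ by at most $C\sqrt\varepsilon$. By (B4), their most outlying directions differ by at most $C\varepsilon^{1/4}$, up to sign. The interpolation inequality for Hölder functions, applied on line segments, gives
$$\|\nabla^k(G_{\widehat F}-G_F)\|\le C\varepsilon^{(1-k/\alpha)/2}\qquad(\|v\|=1,\ k=1,2).$$

Let $\hat z$ and $\widehat H$ be the critical point and Hessian of Lemma 3.1 for $\widehat F$. The triangular systems that determine the multipliers are close and have bounded inverses. Hence $\|\hat z-z_*\|+\|\widehat H-H\|\le C_1\varepsilon^{c_1}$, with $c_1=c_1(\alpha)\in(0,1/4]$.

On the ball $\|z-z_*\|\le C_1\varepsilon^{c_1}$ we thus have $\|I-\widehat H^{-1}\nabla^2\Lambda(z)\|\le C\varepsilon^{c_2}$, with $c_2=c_2(\alpha)>0$. For $z$ in this ball and any vector $\zeta$, it follows that
$$\|z-\widehat H^{-1}\zeta-z_*\|\le C\varepsilon^{c_2}\|z-z_*\|+C\|\zeta-\nabla\Lambda(z)\|.\tag{10}$$

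We use the mean estimator of Lugosi and Mendelson [9]. Given $n'\ge C\log(2/\delta)$ independent copies of a vector with covariance $S$, its error is at most
$$C\{(\mathrm{tr}\,S+\|S\|\log(2/\delta))/n'\}^{1/2}$$
with probability at least $1-\delta$. Apply it to $\nabla\Lambda_h(z;X)$ on a fresh block, with $\delta=e^{-\bar d}$. By (9), the result $\zeta$ satisfies
$$\|\zeta-\nabla\Lambda(z)\|\le C(\sqrt{\varepsilon/h}+h^{\alpha-1})\le Cr.$$
Start at $\hat z$ and repeat the step $z\mapsto z-\widehat H^{-1}\zeta$ with fresh blocks. The iterates stay in the ball, since $r\le\varepsilon^{1/3}$. As $r$ is a fixed power of $\varepsilon$, (10) gives part (1) after a number of steps depending only on $\alpha$.

For $\|y\|\le Cr$, (B1) gives
$$|P(y)-\Lambda(z_0+y)|\le Cr^\alpha,\qquad\|\nabla P(y)-\nabla\Lambda(z_0+y)\|\le Cr^{\alpha-1}.$$
Applying (10) to the points $z_0+y_i$ yields $\|z_0+y_{i_0}-z_*\|\le Cr^{\alpha-1}$ for a fixed $i_0$. Since $\nabla\Lambda(z_*)=0$, we obtain $|P(y_{i_0})-\psi|\le C(r^\alpha+r^{2\alpha-2})\le Cr^\alpha$. □

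### 3.3 Estimation of the correction terms

Let $\tau$ be a tree with at least two vertices, whose degrees $k_v$ are at most $K$. Place a symmetric tensor $S_v$ of order $k_v$ at each vertex $v$. Let $\langle\tau;S_v\rangle$ be the number obtained by contracting along every edge with $\widehat H^{-1}$. For example, a single edge gives $S_1^T\widehat H^{-1}S_2$.

Expanding the recursion for $y_i$ shows that
$$P(y_{i_0})=\Lambda(z_0)+\sum_\tau a_\tau\langle\tau;T_{k_v}\rangle.\tag{11}$$
The sum is finite, and its trees and coefficients depend only on $\alpha$.

We split each tensor into resolution levels and keep those combinations of levels whose noise is small. The next lemma shows that all the other combinations together contribute only $O(r^\alpha)$.

**Lemma 3.3** *Condition on $z_0,\widehat H$ satisfying the conclusions of Lemma 3.2. For each tree in (11) there is an estimator $\widehat T_\tau$, using one fresh block per vertex, such that*
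$$E\big|\widehat T_\tau-\langle\tau;T_{k_v}\rangle\big|\le C(r^\alpha+n^{-1/2}h^{1/4}).$$

PROOF OF LEMMA 3.3. Let $\ell_j=2^{-j}h$, and define
$$\Delta_{k,0}=\nabla^k\Lambda_h(z_0),\qquad \Delta_{k,j}=\nabla^k(\Lambda_{\ell_j}-\Lambda_{\ell_{j-1}})(z_0)\quad(j\ge1).$$
Then $T_k=\sum_{j\ge0}\Delta_{k,j}$. Let $\widehat\Delta_{k,j}$ be the corresponding block average, which is unbiased.

Put $\rho_{k,j}=h^{\alpha-k}$ if $j\ge1$ or $k=1$, and $\rho_{k,j}=1$ otherwise. We have $\|T_1\|\le Cr$ and $1/n=h^{2\alpha-1}/\bar d$. So (9) gives, for unit vectors $y_i$,
$$\|\Delta_{k,j}\|\le C\rho_{k,j}2^{-j(\alpha-k)},\tag{12}$$
$$\mathrm{sd}\big(\widehat\Delta_{k,j}[y_1,\dots,y_k]\big)\le C\bar d^{-1/2}h^{\alpha-k}2^{j(k-1/2)}.\tag{13}$$
Sum the variances over an orthonormal basis in the last argument, and add the squared mean. This gives
$$\big(E\|\widehat\Delta_{k,j}[y_1,\dots,y_{k-1},\cdot]\|^2\big)^{1/2}\le C\rho_{k,j}2^{j(k-1/2)}.\tag{14}$$

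Let $\mathbf j=(j_v)$ assign a level to each vertex, and write $\rho_v=\rho_{k_v,j_v}$. Every $\rho_v$ is at most one, and $\rho_v=r$ at a leaf. Deleting a vertex $v$ leaves $k_v$ components, each containing a leaf of $\tau$. Hence
$$\prod_{v'\ne v}\rho_{v'}\le r^{k_v}.\tag{15}$$
For $\mathbf j\ne0$ put
$$k(\mathbf j)=\max\{k_v:j_v\ge1\},\qquad M(\mathbf j)=\sum_v(k_v-\tfrac12)j_v.$$
Applying (15) at a vertex attaining this maximum gives
$$\prod_v\rho_v\le h^\alpha(r/h)^{k(\mathbf j)}.\tag{16}$$
Call $\mathbf j$ *retained* if $\mathbf j=0$ or $2^{M(\mathbf j)}\le(h/r)^{k(\mathbf j)}$. Using a separate block at each vertex, define
$$\widehat T_\tau=\sum_{\mathbf j\text{ retained}}\langle\tau;\widehat\Delta_{k_v,j_v}\rangle.$$

*Bias.* By independence, each summand is unbiased for $\langle\tau;\Delta_{k_v,j_v}\rangle$. Consider an index that is not retained, and write $k=k(\mathbf j)$ and $M=M(\mathbf j)$. If $j_v\ge1$, then $k_v\le k\le K<\alpha$, and so
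$$\frac{\alpha-k_v}{k_v-1/2}\ge\frac{\alpha-k}{k-1/2}\ge\frac{\alpha-k}{k}+c.$$
By (12) and (16), the omitted term has absolute value at most
$$Ch^\alpha(r/h)^k\,2^{-(\alpha-k)M/k}\,2^{-cM}\le Ch^\alpha(r/h)^k(r/h)^{\alpha-k}2^{-cM}=Cr^\alpha2^{-cM}.$$
The sum of these bounds over all $\mathbf j$ is at most $Cr^\alpha$.

*Variance.* Let $S$ be a retained summand. The Efron–Stein inequality over blocks gives
$$\mathrm{Var}\,S\le\sum_vE\,\mathrm{Var}(S\mid\text{all blocks except that of }v).$$
Root the tree at $v$. Then $S=\widehat\Delta_{k_v,j_v}[Y_1,\dots,Y_{k_v}]$, where the vectors $Y_i$ come from the branches. They are independent of each other and of the block of $v$. Apply (13) at the root, and apply (14) inductively along the branches. We obtain
$$\mathrm{sd}(S)\le C\bar d^{-1/2}\,2^{M(\mathbf j)}\sum_vh^{\alpha-k_v}\prod_{v'\ne v}\rho_{v'},$$
with $M(0)=0$.

For $\mathbf j=0$, this is at most $C\bar d^{-1/2}h^\alpha$, by (15) and $r\le h$. For retained $\mathbf j\neq0$, the same bound follows from $h^{\alpha-k_v}\le\rho_v$, (16) and the retention rule. Now $\bar d^{-1/2}h^\alpha=n^{-1/2}h^{1/2}$, and there are at most $C\{\log(1/h)\}^C$ retained indices. Hence $\mathrm{sd}(\widehat T_\tau)\le Cn^{-1/2}h^{1/4}$. □

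### 3.4 Large sample behavior

Use one more block to form the average of the unsmoothed variables $\Lambda(z_0;X_i)$, and add $\sum_\tau a_\tau\widehat T_\tau$ to it. Repeat the whole construction for the $J$ cyclic permutations of the blocks, and let $\hat\psi$ be the mean of the $J$ results. Let $\tilde\psi$ be the point of $[1/(2L),2L]$ nearest to $\hat\psi$, and define
$$\widehat D_n=1/(1+g(\tilde\psi)).$$

**Theorem 3.1** *Let $\alpha>2$. For $2\le d\le n$,*
$$\sup_{F\in\mathcal F_d(\alpha,L)}E_F|\widehat D_n-D(F)|\le C\{n^{-1/2}+(d/n)^\beta\}.$$
*If $d=o(n^\gamma)$, then uniformly over $\mathcal F_d(\alpha,L)$,*
$$\sqrt n\,(\widehat D_n-D(F))=-g'(\psi)D(F)^2\,\frac1{\sqrt n}\sum_{i=1}^nI_F(X_i)+o_p(1).\tag{17}$$
*The left side, divided by $|g'(\psi)|D(F)^2(EI_F^2)^{1/2}$, then converges in distribution to $N(0,1)$.*

PROOF OF THEOREM 3.1. Condition on the event of Lemma 3.2. Corresponding indicators in $\Lambda(z_0;X)$ and $\Lambda(z_*;X)$ can differ only in two cases. Either $u_*^TX$ is within $\sqrt r+Cr$ of the threshold, or $|(v_0-u_*)^TX|>\sqrt r$, where $v_0$ is the first component of $z_0$. By (B1) and (B3), these events have probability at most $C\sqrt r$. Therefore
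$$E\{\Lambda(z_0;X)-\Lambda(z_*;X)\}^2\le C\sqrt r.$$
By (8), the block average of $\Lambda(z_0;X_i)$ equals $\Lambda(z_0)$ plus the block average of $I_F(X_i)$, up to an error with standard deviation at most $Cn^{-1/2}r^{1/4}$ and mean zero.

Combine this with Lemma 3.2, (11) and Lemma 3.3, and average over the cyclic permutations. The exceptional events and the fewer than $J$ unused observations contribute $O(1/n)$. Since $r^\alpha=\varepsilon^\beta$,
$$\hat\psi-\psi=\frac1n\sum_{i=1}^nI_F(X_i)+R_n,\qquad E\min(|R_n|,1)\le C(\varepsilon^\beta+n^{-1/2}\varepsilon^{c}).$$
Also $\varepsilon^\beta\le(d/n)^\beta+n^{-8/15}$. The function $I_F$ is bounded and centered, and $1/(1+g)$ is Lipschitz on $[1/(2L),2L]$. The risk bound follows.

If $d=o(n^\gamma)$, then $\varepsilon\to0$ and $\sqrt n\,\varepsilon^\beta\to0$, so $\sqrt nR_n=o_p(1)$ uniformly. Uniform continuity of $g'$ on $[1/(2L),2L]$ gives (17).

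It remains to bound the variance from below. Taking $u\perp u_*$ in (B4) shows $g(\psi)\ge g(x_0)+1/L$, so $|g'(\psi)|\ge c$. By (B2), the events $\{Y<-\psi\}$ and $\{-\psi<Y<0\}$ each have probability at least $L^{-2}$. The values of $I_F$ on these events differ by $1/(p_++p_-)\ge c$. Thus $EI_F^2\ge c$, and the Berry–Esseen theorem completes the proof. □

The summand in (17) is the influence function of the depth in Theorem 2.7 of [16]. So $\widehat D_n$ has the same limiting distribution as the sample depth has in fixed dimension.

**Corollary 3.1** *Let $\alpha>2$, $L\ge L_0$ and $2\le d\le n$. For large $n$,*
$$c\Big\{\frac1{\sqrt n}+\frac{(d/n)^\beta}{(\log n)^{\alpha/2}}\Big\}\le\inf_{\widehat D}\sup_{F\in\mathcal F_d(\alpha,L)}E_F|\widehat D-D(F)|\le C\Big\{\frac1{\sqrt n}+\Big(\frac dn\Big)^\beta\Big\}.$$
*An estimator that is $\sqrt n$ consistent uniformly over the class exists if $d=O(n^\gamma)$. None exists if $d\ge n^\gamma(\log n)^{3/2}$.*

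PROOF OF COROLLARY 3.1. Combine Theorems 2.2 and 3.1. For the last assertion, note that $\sqrt n(d/n)^\beta(\log n)^{-\alpha/2}\ge(\log n)^{(3\beta-\alpha)/2}$, and that $3\beta>\alpha$ when $\alpha>2$. □

## 4 Concluding Remarks

Under (B1)–(B4), the $\sqrt n$ theory of the sample scatter depth cannot extend beyond dimension $n^{1/4}$. Its normal limit can be recovered by another estimator for $d=o(n^\gamma)$, and no estimator improves the exponent $\gamma$. As $\alpha$ decreases to $2$, the two barriers meet. As $\alpha$ grows, $\gamma$ tends to one.

Our bounds leave a factor $(\log n)^{\alpha/2}$ undetermined. The estimator requires $\alpha$ and $L$ and begins with a search over the whole class, so we make no claim about its computational cost. The distributions used in Theorem 2.2 are symmetric, and their density ratios to a normal law tend to one uniformly when $d/n\to0$. The theorem does not, however, give a lower bound for procedures that may assume exact ellipticity.
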